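\documentclass[review,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
{\Large A Square Root Law for the Gain of Finite Time Pinning Synchronization with a Single Nonlinear Controller}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how large the gain must be in the finite time pinning algorithm of Chen, Lu and Liu on a fixed directed network. Let $h_i$ be the mean time in which the random walk along the couplings reaches the target from node $i$, and let $H=\max_i h_i$. Under their $L_1$ Lipschitz condition with constant $L$, for node dimension $n\ge2$ and initial errors at most $R$, we prove that the gain $7LR\sqrt{H\ln n}$ suffices. Their criterion requires at least $LR\sum_ih_i$ to cover the same initial states. In the worst case over networks, the order $\sqrt H$ cannot be lowered. For node dynamics that satisfy only a QUAD condition along the target, and for $n\ge3$, we determine the critical gain of every strongly connected network up to absolute constants. It is of order $LR\sqrt{nH}$ for the $L_1$ normalization and $LR\sqrt H$ for the Euclidean one. Upper and lower bounds are also given for the continuous algorithm and for heterogeneous networks.
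\end{abstract}

\section{Introduction}
A network of $m$ identical, linearly coupled systems is usually written as
\begin{align*}
\dot x_i(t)=f(x_i(t))+c\sum_{j=1}^m a_{ij}x_j(t),\qquad x_i(t)\in\mathbb R^n,\quad i=1,\dots,m .
\end{align*}
Pinning control aims to bring every $x_i(t)$ to a given solution $s(t)$ of $\dot s=f(s)$. It was shown in \cite{Chen07} that one linear controller, placed at the first node, does this exponentially when $c$ is large.

For convergence in finite time, Chen, Lu and Liu \cite{CLL} (see also \cite{LLC}) normalized the couplings:
\begin{align}\label{alg}
\dot x_i=f(x_i)+u_i,\qquad
u_i=c\,\frac{\sum_{j}\tilde a_{ij}(x_j-s)}{\big\|\sum_{j}\tilde a_{ij}(x_j-s)\big\|^{\alpha}},\qquad 0<\alpha\le1 .
\end{align}
Here $\tilde a_{11}=a_{11}-\varepsilon$ and $\tilde a_{ij}=a_{ij}$ otherwise, so only node 1 uses $s(t)$. They take $\|\cdot\|=\|\cdot\|_1$. Their main theorem concerns $\alpha=1$. It states that if
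\begin{align}\label{lip}
\|f(x)-f(s(t))\|_1\le L\|x-s(t)\|_1 ,
\end{align}
then (\ref{alg}) synchronizes in finite time once $c$ exceeds a threshold built from the initial state and from M-matrix constants.

Several other works are related. Finite time consensus of integrators was studied in \cite{Cortes,Xiao}; \cite{CaoRen} allowed unknown nonlinear dynamics and directed switching graphs, using a different protocol; \cite{LiuChen} treated finite and fixed time cluster synchronization of undirected networks; \cite{Wei} analyzed the normalization in (\ref{alg}), with $\alpha=1$, for vector integrators on undirected graphs. For scalar integrators, the sign protocol converges at a rate that does not depend on the graph \cite{Gomez}. For linear consensus, hitting times of random walks have been used to select leaders \cite{Hunt}. We know of no result that bounds from below, network by network, the gain needed in (\ref{alg}).

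This leaves the following question.

How much gain does a given directed network need in order to reach $s(t)$ in finite time?

We answer it in terms of the largest mean hitting time $H$ of the target. Let $R$ bound the initial errors, and let $\alpha=1$.
\begin{itemize}
\item Under (\ref{lip}), for $n\ge 2$, the gain $7LR\sqrt{H\ln n}$ suffices (Corollary \ref{c1}). For every $H\ge17$, some network fails with the gain $LR\sqrt H/6$ (Theorem \ref{t4}). On a directed cycle, the sufficient gain drops from order at least $m^2$ in \cite{CLL} to order $\sqrt m$.
\item Under a QUAD condition along the target, and for $n\ge3$, the upper and lower bounds match up to absolute constants on \emph{every} strongly connected network (Corollary \ref{c2}).
\end{itemize}
The upper bounds use the angle between the control and the error. The lower bound for a given network builds a vector field from a fast diffusion equation on the graph and from the majority colouring of digraphs in \cite{KOSZW}.

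\section{Basic concepts and background}
We write $|\cdot|$ for the Euclidean norm and $\one=[1,\dots,1]^T$. Inequalities between vectors are componentwise. The norm $\|\cdot\|$ in (\ref{alg}) is arbitrary unless specified. Throughout, $L,R,c>0$, the node dynamics are continuous, and $s(t)$ exists for all $t\ge0$.

\begin{Definition}
The coupling matrix $A=(a_{ij})$ has nonnegative off-diagonal entries and zero row sums. Node $i$ listens to node $j$ if $a_{ij}>0$. The pinned matrix $\tilde A=(\tilde a_{ij})$ is obtained by subtracting $\varepsilon>0$ from $a_{11}$. We assume that information from node 1 reaches every node, so that $-\tilde A$ is a nonsingular M-matrix. The network is strongly connected if $m\ge2$ and $A$ is irreducible.
\end{Definition}

\begin{Definition}
Let $d_i=-\tilde a_{ii}$, $\underline d=\min_i d_i$ and $\bar d=\max_id_i$. Put $P_{ij}=a_{ij}/d_i$ for $j\ne i$ and $P_{ii}=0$. Then $P\ge0$, $P\one\le\one$, and the spectral radius $\lambda$ of $P$ is less than 1. Define
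\begin{align*}
h=(I-P)^{-1}\one\ge\one,\qquad H=\max_i h_i .
\end{align*}
\end{Definition}

Consider the random walk that steps from $i$ to $j$ with probability $P_{ij}$, and from node 1 to the target with probability $\varepsilon/d_1$. Then $h_i$ is its mean number of steps from $i$ to the target.

With $e_i=x_i-s$, the control in (\ref{alg}) becomes
\begin{align}\label{u}
u_i=c\,d_i^{1-\alpha}\frac{y_i}{\|y_i\|^\alpha},\qquad y_i=\sum_jP_{ij}e_j-e_i .
\end{align}
At $y_i=0$, the admissible values of $u_i$ are all vectors with $\|u_i\|\le c$ if $\alpha=1$, and only $0$ if $\alpha<1$. A solution is a locally absolutely continuous function that satisfies (\ref{alg}) almost everywhere with admissible controls. This includes all Filippov solutions, and so all sliding motions. Solutions exist locally and can be continued while they stay bounded \cite{Filippov}.

\begin{Definition}
The pair $(f,s)$ satisfies the QUAD condition along the target if
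\begin{align}\label{quad}
e^T\big[f(s(t)+e)-f(s(t))\big]\le L|e|^2\qquad\text{for all } e\in\mathbb R^n,\ t\ge0 .
\end{align}
The critical gain $c^*$ of the network is the infimum of the numbers $c_0$ with the following property. For all $c>c_0$ and all $(f,s)$ satisfying (\ref{quad}), every solution with $\max_i|e_i(0)|\le R$ synchronizes to $s$ in finite time.
\end{Definition}

Condition (\ref{quad}) is a QUAD condition of the kind used in \cite{Chen07}, with one of the two points on the target. Condition (\ref{lip}) implies it with $\sqrt nL$ in place of $L$.

We use two published results.

\begin{propo}\label{p1}(\cite{BCL})~~For $1<q\le2$ and $a,b\in\mathbb R^n$,
$$\tfrac12\big(\|a+b\|_q^2+\|a-b\|_q^2\big)\ge\|a\|_q^2+(q-1)\|b\|_q^2 .$$
\end{propo}

\begin{propo}\label{p2}(Whitney; see \cite[Chapter 2]{Hirsch})~~Every smooth map from a compact one-dimensional manifold, possibly disconnected or with boundary, into $\mathbb R^3$ can be approximated in $C^1$ by smooth embeddings.
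\end{propo}

For $e\neq 0$, let $\xi(e)$ be the gradient of $\|\cdot\|_q$ at $e$. It has dual norm 1. By Proposition \ref{p1}, the function $t\mapsto\|e+ty\|_q^2-(q-1)t^2\|y\|_q^2$ is midpoint convex, hence convex. It lies above its tangent at $t=0$, which gives
\begin{align}\label{sc}
\|e+y\|_q^2\ge\|e\|_q^2+2\|e\|_q\,\xi(e)^Ty+(q-1)\|y\|_q^2 .
\end{align}

\section{Sufficient gains for finite time synchronization with a single nonlinear controller}
In this section we treat the discontinuous algorithm and then the continuous one. The Lyapunov function is a weighted maximum norm. Such norms are classical for M-matrices, and the unweighted one is used in \cite{Wei} to prove invariance of balls. The square root comes from the last term of (\ref{sc}).

\begin{lemma}\label{l1}
Let $1<q\le2$ and $0\le\mu<1$, and let $w$ be a vector with $0<w_i\le1$ and $Pw\le\mu w$. For locally absolutely continuous $e_i(t)$, put $V=\max_i\|e_i\|_q/w_i$. For almost every $t$ with $V(t)>0$, each maximizing index $i$ satisfies $\dot V=\xi(e_i)^T\dot e_i/w_i$, $y_i\ne0$, and
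\begin{align}\label{angle}
-\xi(e_i)^Ty_i\ge\frac{(1-\mu^2)\|e_i\|_q^2+(q-1)\|y_i\|_q^2}{2\|e_i\|_q}\ge\sqrt{(q-1)(1-\mu^2)}\,\|y_i\|_q .
\end{align}
\end{lemma}
{\bf Proof}~~Almost everywhere, $V$ and all $e_j$ are differentiable. At such a time the nonnegative function $V-\|e_i\|_q/w_i$ vanishes, so its derivative is zero. Moreover,
$$\|e_i+y_i\|_q\le\sum_jP_{ij}\|e_j\|_q\le V(Pw)_i\le\mu\|e_i\|_q .$$
Hence $y_i\ne0$, and (\ref{sc}) gives the first inequality in (\ref{angle}). The second is the inequality of arithmetic and geometric means. \qed

In the rest of this section we take
\begin{align*}
w=\frac{h+H\one}{2H},\qquad \mu=1-\frac1{2H}.
\end{align*}
Since $Ph=h-\one$ and $w\le\one$, we have $Pw\le w-\frac1{2H}\one\le\mu w$. Also $w_i\ge\frac{H+1}{2H}$ and $\frac H{H+1}\le1-\frac1{4H}=H(1-\mu^2)\le1$. So if $\max_i\|e_i(0)\|_q\le R$, then
\begin{align}\label{V0}
V(0)\le\frac{2HR}{H+1}\le2R\sqrt{H(1-\mu^2)} .
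\end{align}

{\bf Firstly}, we consider the discontinuous algorithm.

\begin{theorem}\label{t1}
Let $\alpha=1$, $1<q\le2$, and $\|y\|\le\nu\|y\|_q$ for all $y$. Suppose that
\begin{align}\label{quadq}
\xi(e)^T\big[f(s(t)+e)-f(s(t))\big]\le L\|e\|_q\qquad\text{for all } e\ne0,\ t\ge0,
\end{align}
which is (\ref{quad}) when $q=2$. If $\max_i\|e_i(0)\|_q\le R$ and
$$c>c_0:=2\nu LR\sqrt{H/(q-1)},$$
then every solution of (\ref{alg}) satisfies $x_i(t)=s(t)$ for all $i$ and all $t\ge\frac1L\ln\frac c{c-c_0}$.
\end{theorem}
{\bf Proof}~~Put $\kappa=\frac c\nu\sqrt{(q-1)(1-\mu^2)}$. At a maximizing index, (\ref{u}) and (\ref{angle}) give $\xi(e_i)^Tu_i\le-\kappa$. Therefore
$$\dot V\le LV-\kappa/w_i\le LV-\kappa$$
almost everywhere on $\{V>0\}$. By (\ref{V0}), $LV(0)/\kappa\le c_0/c<1$. As long as $V$ is positive, integration gives
$$V(t)\le\frac\kappa L\Big[1-\Big(1-\frac{c_0}c\Big)\exp(Lt)\Big].$$
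So $V$ vanishes no later than the stated time. It stays zero, because it decreases whenever $0<V<\kappa/L$. \qed

\begin{corollary}\label{c1}
Let $\alpha=1$, $n\ge2$ and $\|\cdot\|=\|\cdot\|_1$. Suppose that (\ref{lip}) holds and $\max_i\|e_i(0)\|_1\le R$. If $c\ge7LR\sqrt{H\ln n}$, then every solution of (\ref{alg}) synchronizes to $s(t)$ in finite time.
\end{corollary}
{\bf Proof}~~We replace the $L_1$ norm by a nearby $L_q$ norm, a standard device in convex optimization. Take $q=1+\frac1{4\ln n}\le2$ and $\nu=\exp(1/4)\ge n^{1-1/q}$. Then $\|y\|_q\le\|y\|_1\le\nu\|y\|_q$, so (\ref{lip}) gives (\ref{quadq}) with the constant $\nu L$. Theorem \ref{t1} applies with $c_0=4\exp(1/2)LR\sqrt{H\ln n}$, and $4\exp(1/2)<7$. \qed

\begin{remark}\rm
The threshold in \cite{CLL} is $L\bar d\,\kappa_2\|\delta y(0)\|_{\{\theta,1\}}/(m\theta^\star)$. Its constants satisfy
$$\kappa_2\|\delta y(0)\|_{\{\theta,1\}}\ge\sum_i\|e_i(0)\|_1,\qquad\sum_i\theta_i\tilde a_{ij}<-\theta^\star,\qquad \theta_i>0,\qquad\sum_i\theta_i=1 .$$
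Multiply the second inequality by $h_j$, sum over $j$, and use $(\tilde Ah)_i=-d_i$. This gives $\bar d/\theta^\star>\sum_jh_j$. Hence that threshold is at least $LR\sum_jh_j$ when all $\|e_i(0)\|_1=R$.

For the directed cycle with unit weights and $\varepsilon=1$, we have $h_i=m+i$. The threshold of \cite{CLL} then exceeds $\frac32LRm^2$, while Corollary \ref{c1} needs $7LR\sqrt{2m\ln n}$.
\end{remark}

{\bf Secondly}, we consider the continuous algorithm.

\begin{theorem}\label{t2}
Let $0<\alpha<1$ and $\|y\|\le\nu|y|$ for all $y$. Suppose that (\ref{quad}) holds and $\max_i|e_i(0)|\le R$. If
$$c>c_0:=4\nu^\alpha\underline d^{\,\alpha-1}LR^\alpha H^{1-\alpha/2},$$
then every solution of (\ref{alg}) satisfies $x_i(t)=s(t)$ for all $i$ and all $t\ge\frac1{\alpha L}\ln\frac c{c-c_0}$.
\end{theorem}
{\bf Proof}~~Take $q=2$. Apply $a^2+b^2\ge a^{2-\alpha}b^\alpha$, valid for $a,b\ge0$, to the middle term of (\ref{angle}). At a maximizing index this gives
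$$\xi(e_i)^Tu_i\le-\kappa|e_i|^{1-\alpha},\qquad\kappa=\tfrac12c\,\underline d^{\,1-\alpha}\nu^{-\alpha}(1-\mu^2)^{1-\alpha/2}.$$
Since $w_i\le1$, we get $\dot V\le LV-\kappa V^{1-\alpha}$, that is, $\frac d{dt}V^\alpha\le\alpha(LV^\alpha-\kappa)$ on $\{V>0\}$. By (\ref{V0}) and $1-\mu^2\ge\frac1{2H}$,
$$V(0)^\alpha(1-\mu^2)^{\alpha/2-1}\le(2R\sqrt H)^\alpha(2H)^{1-\alpha}=2R^\alpha H^{1-\alpha/2}.$$
Thus $LV(0)^\alpha/\kappa\le c_0/c<1$. The integration in the proof of Theorem \ref{t1}, applied to $V^\alpha$, finishes the proof. \qed

\section{Necessary gains}
In this section we prove converse results, first for every strongly connected network under (\ref{quad}), and then for ring networks under (\ref{lip}).

{\bf Firstly}, we need directions in which the controls are almost tangential at all nodes at once. The choice of signs below is the two-pass colouring of Kreutzer, Oum, Seymour, van der Zypen and Wood \cite[Theorem 1]{KOSZW}, with weights.

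\begin{lemma}\label{l2}
Let the network be strongly connected, $0<\gamma<1$ and $\vartheta=0.24\sqrt{1-\gamma^2}$. For every positive vector $\rho^0\in\mathbb R^m$ there are unit vectors $v_1,\dots,v_m\in\mathbb R^3$ with the following property. For all $\rho$ in a neighborhood of $\rho^0$, the vectors $y_i=\sum_jP_{ij}\rho_jv_j-\rho_iv_i$ satisfy
\begin{align}\label{tang}
|y_i|\ge\vartheta\rho_i,\qquad -v_i^Ty_i\le\rho_i-\gamma(P\rho)_i,\qquad i=1,\dots,m .
\end{align}
\end{lemma}
{\bf Proof}~~Choose signs $\sigma_i^1\in\{\pm1\}$ in increasing order of $i$, and signs $\sigma_i^2\in\{\pm1\}$ in decreasing order of $i$, so that
$$\sigma_i^1\sum_{j<i}P_{ij}\rho^0_j\sigma_j^1\le0,\qquad\sigma_i^2\sum_{j>i}P_{ij}\rho^0_j\sigma_j^2\le0 .$$
Put $\sigma_i=(\sigma_i^1,\sigma_i^2)/\sqrt2$ and $Z_i(\rho)=\sum_jP_{ij}\rho_j\sigma_i^T\sigma_j$. Since $P_{ii}=0$,
$$Z_i(\rho^0)\le\frac12\sum_{j>i}P_{ij}\rho^0_j+\frac12\sum_{j<i}P_{ij}\rho^0_j=\frac12(P\rho^0)_i .$$
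As $(P\rho^0)_i>0$, near $\rho^0$ we have $-(P\rho)_i\le Z_i\le0.52(P\rho)_i$.

Take $\phi\in(0,\pi/4)$ with $\cos2\phi=\gamma$, and let $v_i=(\cos\phi,\ \sigma_i\sin\phi)$. Then
$$-v_i^Ty_i=\rho_i-(P\rho)_i\cos^2\phi-Z_i\sin^2\phi\le\rho_i-\gamma(P\rho)_i .$$
The vector $\zeta_i=(0.52\sin\phi,\ -\sigma_i\cos\phi)$ has length at most 1, so
$$|y_i|\ge\zeta_i^Ty_i=\sin\phi\cos\phi\,\big[0.52(P\rho)_i-Z_i+0.48\rho_i\big]\ge\vartheta\rho_i .\qed$$

\begin{theorem}\label{t3}
Let the network be strongly connected, $n\ge3$ and $0<\alpha\le1$. Suppose that $\|y\|\ge\nu_*|y|$ on some three-dimensional subspace $E\subset\mathbb R^n$, and that
$$c\le\frac\alpha{12}\,\nu_*^\alpha\,\bar d^{\,\alpha-1}LR^\alpha H^{1-\alpha/2}.$$
Then there is a globally Lipschitz $f$ with $f(0)=0$ and $x^Tf(x)\le L|x|^2$ for all $x$, such that (\ref{alg}) with $s\equiv0$ has a solution with $\max_i|x_i(0)|<R$ and $\max_i|x_i(t)|\to\infty$.
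\end{theorem}
{\bf Proof}~~We construct the trajectories first and the vector field afterwards. Identify $E$ isometrically with $\mathbb R^3$. Put
$$b=c\,\bar d^{\,1-\alpha}\nu_*^{-\alpha},\qquad\gamma=1-1/H,\qquad\vartheta=0.24\sqrt{1-\gamma^2}.$$
Strong connectivity gives $H>1$, so $0<\gamma<1$.

\emph{Step 1: the radii.} On the open positive orthant, solve
\begin{align}\label{fd}
\rho_i'(\tau)=-b(\vartheta\rho_i)^{-\alpha}g_i,\qquad g=(I-\gamma P)\rho,\qquad\rho(0)=R\one .
\end{align}
Let $[0,\tau^*)$ be the maximal interval of existence. We claim that $\tau^*>1/(\alpha L)$.

We have $g(0)\ge0$ and $g'=(\gamma P-I)\Lambda(\tau)g$, where $\Lambda$ is diagonal and positive. This linear system has a Metzler matrix, so $g\ge0$. Hence each $\rho_i$ is nonincreasing, and $\rho_i\ge\gamma P_{ij}\rho_j$ for all $i,j$.

Suppose that $\tau^*<\infty$. Then some $\rho_i$ tends to zero, and by irreducibility all of them do. Multiplying (\ref{fd}) by $\rho_i^\alpha$ and integrating, we obtain
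$$\frac{R^{1+\alpha}}{1+\alpha}\one=b\vartheta^{-\alpha}(I-\gamma P)\int_0^{\tau^*}\rho\,d\tau .$$
Now $(I-\gamma P)h=\gamma\one+(1-\gamma)h\le(1+\gamma)\one$, and $(I-\gamma P)^{-1}\ge0$. So $(I-\gamma P)^{-1}\one\ge h/(1+\gamma)$, and
$$R\tau^*\ge\max_i\int_0^{\tau^*}\rho_i\,d\tau\ge\frac{\vartheta^\alpha R^{1+\alpha}H}{(1+\alpha)(1+\gamma)b}.$$
Since $\vartheta=0.24\sqrt{(1+\gamma)/H}$ and $0.24\sqrt2>1/3$,
$$\frac{\vartheta^\alpha}{1+\gamma}\ge\frac12(0.24\sqrt2)^\alpha H^{-\alpha/2}>\frac16H^{-\alpha/2}.$$
Therefore $\tau^*>R^\alpha H^{1-\alpha/2}/(12b)\ge1/(\alpha L)$, which proves the claim.

Fix $\tau_1<\tau^*$ and $0<\ell<L$ with $\alpha\ell\tau_1>1$. Put
$$\eta=\min_i\rho_i(\tau_1)>0,\qquad M=b(2R)^{1-\alpha},\qquad K=2M/\eta ,$$
and fix $\epsilon>0$ with $1+\alpha K\epsilon<\min\{2,\alpha\ell\tau_1\}$.

\emph{Step 2: the directions.} By Lemma \ref{l2} and compactness, $[0,\tau_1]$ splits into finitely many intervals, on each of which one choice of $v_1,\dots,v_m$ satisfies (\ref{tang}). Join consecutive choices by smooth paths on the unit sphere of $E$, within short windows around the division points. This gives smooth unit vectors $v_i(\tau)$ and a smooth function $\chi:[0,\tau_1]\to[0,1]$ such that $\int\chi<\epsilon$ and (\ref{tang}) holds wherever $\chi<1$.

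Let $z_i=\rho_iv_i$, and let $u_i(z)$ denote any admissible value in $E$ of the control at the state $z$. If $y_i\ne0$, then $u_i(z)$ is $y_i/|y_i|^\alpha$ times a factor in $(0,b]$. Since $|y_i|\le2R$, we have $|u_i(z)|\le M$, and this bound also holds when $y_i=0$.

Where $\chi<1$, (\ref{tang}) and $g_i\ge0$ give $-v_i^Tu_i(z)\le b(\vartheta\rho_i)^{-\alpha}g_i=-\rho_i'$. Where $\chi=1$, we use only $\rho_i'\le0$ and $|u_i(z)|\le M$. Thus on all of $[0,\tau_1]$,
\begin{align}\label{slack}
\rho_i'-v_i^Tu_i(z)\le M\chi .
\end{align}

\emph{Step 3: a change of time and scale.} Define
$$\beta(\tau)=\beta_0-\alpha\ell\tau+\alpha K\int_0^\tau\chi .$$
Choose $\beta_0>1$ with $\beta_0+\alpha K\epsilon<\min\{2,\alpha\ell\tau_1\}$. By Sard's theorem we may also require that 0 is a regular value of $\beta$. Then $\beta<2$ and $\beta(\tau_1)<0$, and the first zero $\tau_0$ of $\beta$ satisfies $\beta'(\tau_0)<0$.

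Let $\dot\tau=\beta(\tau)$ and $\tau(0)=0$, so that $\tau(t)$ increases to $\tau_0$ as $t\to\infty$. Set
$$x_i(t)=\beta(\tau(t))^{-1/\alpha}z_i(\tau(t)).$$
Then $|x_i(0)|<R$ and $|x_i(t)|\to\infty$. The control is positively homogeneous of degree $1-\alpha$, so
$$G_i:=\frac{x_i^T(\dot x_i-u_i(x))}{|x_i|^2}=\frac\beta{\rho_i}\big(\rho_i'-v_i^Tu_i(z)\big)-\frac{\beta'}\alpha .$$
By (\ref{slack}), $G_i\le K\chi+(\ell-K\chi)=\ell<L$. The bracket is bounded and $\beta\to0$. Hence, uniformly in the choice of $u_i$,
$$G_i(t)\to2\omega:=-\beta'(\tau_0)/\alpha\in(0,L).$$

There is a constant $C$ such that $|u_i|\le C\max_j|x_j|^{1-\alpha}$ at every state in $\mathbb R^{mn}$. Choose $B$ so large that $\omega B^\alpha>2C$, and that $G_i(t)>\omega$ whenever $|x_i(t)|\ge B$. Then choose $T$ with $|x_i(T)|>B$ for all $i$. On $[0,T]$, for all $i$ and all admissible controls in $E$, we now have
\begin{align}\label{open}
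\begin{array}{l}
x_i\ne0,\qquad|x_i(0)|<R,\qquad|x_i(T)|>B,\\
G_i<L,\qquad G_i>\omega\ \text{ whenever }|x_i|\ge B .
\end{array}
\end{align}

\emph{Step 4: the vector field.} The set-valued control is locally bounded and has a closed graph. By compactness, (\ref{open}) therefore persists under $C^1$-small perturbations of the curves $x_i:[0,T]\to E$. We make two such perturbations.

The curves $y_i([0,T])$ have measure zero in $E$, and the linear map $x\mapsto y$ is invertible. So adding suitable small constant vectors to the $x_i$ makes $y_i(t)\ne0$ for all $i$ and $t$. Next, by Proposition \ref{p2}, we can make the $m$ curves disjoint embedded arcs while keeping $y_i\neq0$. Let $\mathcal C$ be their union.

The formula
$$F(x_i(t))=\dot x_i(t)-u_i(x(t))$$
now defines a Lipschitz function on $\mathcal C$. Extend it, coordinate by coordinate, to a Lipschitz function on $\mathbb R^n$. By (\ref{open}), $\mathcal C$ has a bounded open neighborhood $U$, not containing 0, on which $x^TF(x)<L|x|^2$, and on which $x^TF(x)>\omega|x|^2$ whenever $|x|\ge B$. Take a smooth $\psi:\mathbb R^n\to[0,1]$ that is supported in $U$ and equals 1 on $\mathcal C$, and put
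$$f(x)=\psi(x)F(x)+(1-\psi(x))Lx .$$
This $f$ is globally Lipschitz, $f(0)=0$, and $x^Tf(x)\le L|x|^2$ everywhere. Moreover, $x^Tf(x)\ge\omega|x|^2$ for $|x|\ge B$.

The curves $x_i$ solve (\ref{alg}) on $[0,T]$. Since the right side has linear growth, the solution continues for all $t>T$. The function $W=\max_i|x_i|$ satisfies $W(T)>B$, and almost everywhere on $\{W\ge B\}$,
$$\dot W\ge\omega W-CW^{1-\alpha}\ge\omega W/2 .$$
Hence $W\to\infty$. \qed

\begin{corollary}\label{c2}
For every strongly connected network, every $n\ge3$ and $\alpha=1$, the critical gain satisfies
\begin{align*}
\tfrac1{12}LR\sqrt H&\le c^*\le2LR\sqrt H&&\text{if }\|\cdot\|=|\cdot|,\\
\tfrac1{27}LR\sqrt{nH}&\le c^*\le2LR\sqrt{nH}&&\text{if }\|\cdot\|=\|\cdot\|_1 .
\end{align*}
If instead $0<\alpha<1$, $\|\cdot\|=|\cdot|$ and all $d_i=1$, then
$$\tfrac\alpha{12}LR^\alpha H^{1-\alpha/2}\le c^*\le4LR^\alpha H^{1-\alpha/2}.$$
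\end{corollary}
{\bf Proof}~~Combine Theorem \ref{t1} (with $q=2$) and Theorem \ref{t2} with Theorem \ref{t3}. For the Euclidean norm, $\nu=\nu_*=1$. For the $L_1$ norm, $\nu=\sqrt n$. In this case let $E$ be spanned by the indicator vectors of three disjoint sets of $\lfloor n/3\rfloor$ coordinates. Then we may take $\nu_*=\sqrt{\lfloor n/3\rfloor}\ge\sqrt{n/5}$, and $12\sqrt5<27$. \qed

{\bf Secondly}, we return to the hypothesis (\ref{lip}). The function $f$ in Theorem \ref{t3} may have a Lipschitz constant much larger than $L$, so a separate argument is needed.

For $0<\lambda<1$ and $k\ge2$, define a \emph{ring network} with $k+1$ nodes as follows. Node 1 is pinned and listens to no other node. The remaining nodes form a ring, and we denote their states by $\hat x_j$, $j\in\mathbb Z_k$. Ring node $j$ listens to ring node $j+1$ with weight $\lambda$, and to node 1 with weight $1-\lambda$. Then $P$ has spectral radius $\lambda$, and $H=1+1/(1-\lambda)$. If $s\equiv0$ and $x_1\equiv0$, the ring nodes have $y_j=\lambda\hat x_{j+1}-\hat x_j$. The solutions below are variants of the regular polygon in cyclic pursuit (see, e.g., \cite{Gekhtman}).

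\begin{theorem}\label{t4}
Let $\alpha=1$, $n\ge2$ and $s\equiv0$.

(a) Let $\|\cdot\|=\|\cdot\|_1$, $H\ge17$ and $c\le LR\sqrt H/6$. There are a ring network with this $H$ and a globally Lipschitz $f$ with $f(0)=0$ satisfying (\ref{lip}), such that (\ref{alg}) has a nonzero periodic solution with $\max_i\|x_i(t)\|_1\le R$.

(b) Let $\|\cdot\|=|\cdot|$, $f(x)=Lx$, $H>2$ and $c<LR\sqrt{(H-1)/2}$. There is a ring network with this $H$ for which (\ref{alg}) has an unbounded solution with $\max_i|x_i(0)|=R$.
\end{theorem}
{\bf Proof}~~Put $N=H-1$ and $\lambda=1-1/N$. We work in the first coordinate plane, with $x_1\equiv0$.

(a) Let $k=\lceil4\sqrt N\,\rceil$ and $r=R/\sqrt2$. Let $\Gamma(t)$ run counterclockwise along the Euclidean circle $|x|=r$ with $\|\dot\Gamma\|_1=c$. Then $r\le\|\Gamma\|_1\le R$, and the period is $8r/c$. Put $t_0=8r/(ck)$.

The Euclidean speed of $\Gamma$ lies in $[c/\sqrt2,c]$. So the angle $\varphi$ from $\Gamma(t)$ to $\Gamma(t+t_0)$ lies in $[4\sqrt2/k,\,8/k]$. As $N\ge16$, this gives $1\le\varphi\sqrt N\le2$ and $\lambda\sin\varphi\ge\frac34\varphi$.

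Let $J$ be the rotation by $\pi/2$, which preserves $\|\cdot\|_1$. Then
$$Y(t):=\lambda\Gamma(t+t_0)-\Gamma(t)=Y^\parallel+Y^\perp,$$
where $Y^\parallel=\lambda\sin\varphi\,J\Gamma(t)$ and $Y^\perp=-(1-\lambda\cos\varphi)\Gamma(t)$. Hence
$$\frac{\|Y^\perp\|_1}{\|Y^\parallel\|_1}\le\frac{1/N+\varphi^2/2}{3\varphi/4}\le\frac2{\sqrt N}.$$
We have $\dot\Gamma=cY^\parallel/\|Y^\parallel\|_1$. In any norm, $\big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\big\|\le\frac{2\|a-a'\|}{\|a\|}$. Therefore
$$\Big\|\dot\Gamma-c\frac Y{\|Y\|_1}\Big\|_1\le\frac{4c}{\sqrt N}\le\frac23\sqrt{\frac{17}{16}}\,LR\le Lr\le L\|\Gamma\|_1 .$$
Define $f(\Gamma(t))=\dot\Gamma(t)-cY(t)/\|Y(t)\|_1$, which is a Lipschitz function on the circle. Extend it to the plane by positive homogeneity of degree one, and to $\mathbb R^n$ by composing with the coordinate projection. Then $f$ is globally Lipschitz and satisfies (\ref{lip}). The functions $\hat x_j(t)=\Gamma(t+jt_0)$ solve (\ref{alg}).

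(b) Identify the plane with $\mathbb C$, and put
$$\Theta(\varphi)=\frac{1-\lambda\cos\varphi}{|1-\lambda\exp(\mathrm i\varphi)|}.$$
When $\cos\varphi=\lambda$, this equals $\sqrt{1-\lambda^2}\le\sqrt{2/N}$. So we can choose integers $l$ and $k\ge2$ such that $\varphi=2\pi l/k$ satisfies $c\,\Theta(\varphi)<LR$. The functions
\begin{align}\label{wave}
\hat x_j(t)=r(t)\exp\big(\mathrm i(\Psi(t)+j\varphi)\big)
\end{align}
solve (\ref{alg}) if $\dot r=Lr-c\,\Theta(\varphi)$ and $r\dot\Psi=c\lambda\sin\varphi/|1-\lambda\exp(\mathrm i\varphi)|$. With $r(0)=R$, we get $r(t)\to\infty$. \qed

\section{Heterogeneous dynamic networks}
The same two lemmas apply when the nodes differ. Consider
\begin{align}\label{het}
\dot x_i=f_i(x_i)+c\frac{y_i}{\|y_i\|},\quad i=1,\dots,m,\qquad\dot s=f_0(s),
\end{align}
where the $f_i$ are continuous and, for some $\delta>0$,
\begin{align}\label{mis}
e^T\big[f_i(s(t)+e)-f_0(s(t))\big]\le\delta|e|\qquad\text{for all }e,\ t\ge0,\ i=1,\dots,m .
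\end{align}
Condition (\ref{mis}) holds whenever $f_0,\dots,f_m$ are bounded, as is assumed in \cite{CLL}. Unlike Theorem 2 of \cite{CLL}, the next result needs no Lipschitz condition, and its gain does not depend on the initial state.

\begin{theorem}\label{t5}
(a) Suppose that $\|y\|\le\nu|y|$ for all $y$, that (\ref{mis}) holds, and that $c>\nu\delta/\sqrt{1-\lambda^2}$. Then every solution of (\ref{het}) synchronizes to $s(t)$ in finite time.

(b) Let $\|\cdot\|=|\cdot|$ and $n\ge3$, and let the network be strongly connected. If $c\le0.24\,\delta/\sqrt{1-\lambda^2}$, then synchronization fails for some bounded Lipschitz $f_i$ satisfying (\ref{mis}).

(c) Let $\|\cdot\|=|\cdot|$, $n\ge2$ and $0<\lambda<1$. If $c<\delta/\sqrt{1-\lambda^2}$, then synchronization fails for some ring network with this $\lambda$ and some bounded Lipschitz $f_i$ satisfying (\ref{mis}). Thus, for the Euclidean norm and $n\ge2$, the threshold in (a) is the best possible function of $\lambda$.
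\end{theorem}
{\bf Proof}~~(a) Choose $\mu\in(\lambda,1)$ with $\kappa:=c\sqrt{1-\mu^2}/\nu>\delta$. Let $w$ be the positive vector $(\mu I-P)^{-1}\one$, scaled so that $\max_iw_i=1$. Then $Pw\le\mu w$. Lemma \ref{l1} with $q=2$ gives $\dot V\le(\delta-\kappa)/w_i\le\delta-\kappa$ almost everywhere on $\{V>0\}$. Hence $V=0$ for $t\ge V(0)/(\kappa-\delta)$.

In (b) and (c), take $f_0=0$ and $s\equiv0$.

(b) Here $0<\lambda<1$, and $P$ has a positive eigenvector $\rho$ with $P\rho=\lambda\rho$. Apply Lemma \ref{l2} with $\gamma=\lambda$ and $\rho^0=\rho$. Let $u_i$ be the controls at the state $x_i=\rho_iv_i$. By (\ref{tang}),
$$\delta_i:=-v_i^Tu_i\le c(1-\lambda^2)/\vartheta\le\delta .$$
Define
$$f_i(x)=\frac{(\delta_iI+v_iu_i^T-u_iv_i^T)\,x}{\max\{|x|,\rho_i\}}.$$
This function is bounded and Lipschitz, $x^Tf_i(x)\le\delta|x|$, and $f_i(\rho_iv_i)=-u_i$. So $x_i=\rho_iv_i$ is a nonzero equilibrium of (\ref{het}).

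(c) As in the proof of Theorem \ref{t4}(b), choose $\varphi=2\pi l/k$ with $\delta':=c\,\Theta(\varphi)<\delta$. Let $f_i(x)=\delta'x/\max\{|x|,1\}$ for all $i\ge1$. Then $x_1\equiv0$ and (\ref{wave}), with $r\equiv1$ and the same equation for $\Psi$, solve (\ref{het}). \qed

\section{Conclusions}
The gain needed by the discontinuous pinning algorithm is governed by the square root of the hitting time of the target. Under the Lipschitz hypothesis of \cite{CLL}, this replaces a threshold of order at least $\sum_ih_i$ by one of order $\sqrt{H\ln n}$. Under the QUAD condition along the target, it determines the critical gain of each strongly connected network with $n\ge3$ up to absolute constants. For heterogeneous networks, $1/\sqrt{1-\lambda^2}$ takes the place of $\sqrt H$.

Some questions remain open. Under (\ref{lip}), optimality is proved only in the worst case over networks, and we do not know whether the factor $\sqrt{\ln n}$ is needed. The lower bound for an individual network does not cover $n=2$ or reducible coupling matrices. For $\alpha<1$, the upper and lower bounds also differ by factors depending on $\alpha$ and on $\bar d/\underline d$.

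\end{document}
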